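\documentclass[envcountsame,runningheads,11pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,paper=letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{etoolbox}
\usepackage{hyperref}
\AtEndEnvironment{proof}{\unskip\nobreak\hfill\ensuremath{\square}\par}

\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cyc}{\mathcal{C}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QR}{\mathrm{Q}\mathbb{R}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\CC}{{C\text{--}C}}
\newcommand{\CQ}{{C\text{--}Q}}
\newcommand{\QC}{{Q\text{--}C}}

\title{Quantum combinatorial games without transcripts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Can you afford to forget?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Scholten, Westerbaan and Samardjiska quantize a combinatorial game after writing the history of play into its positions, and show that perfect classical play then holds up against a quantum opponent. We ask what happens when the history is not kept. Our games are finite and of fixed length, and our moves are completely valid: each component of a superposition must be sent to a superposition of its own successors.

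The quantum variant can then always be played to the end exactly when each layer of the game can be matched into the next. For such games, given as explicit graphs, the classical winner is found in linear time. Deciding whether a win can still be guaranteed against a quantum opponent is NP-complete for a classical player. For a quantum player it is complete for the first-order theory of the reals, and hence NEXP-hard. This holds even under the promise that she either wins with certainty or can be made to lose with probability arbitrarily close to one. On the other hand, if no position has more than $\Delta$ predecessors, a reusable scratch register of dimension $\Delta$ restores every classical win for a quantum player. A classical player may need dimension $\Delta^n$ to survive $n$ moves of her opponent.
\end{abstract}

\section{Introduction}\label{sec:intro}

In tic-tac-toe, checkers and chess, different sequences of moves can lead to the same position. A classical player hardly notices this, since her best move does not depend on how the position arose. On a quantum computer it is an obstacle: if the board is in a superposition of two positions, no unitary sends both of them to the same successor.

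In their framework for quantum combinatorial games, Scholten, Westerbaan and Samardjiska~\cite{SWS26} remove the obstacle by attaching to every position a \emph{transcript} of the moves that led to it. This makes the game \emph{injective}. For injective games they prove a quantum Zermelo theorem: whatever a player can guarantee classically, she can also guarantee against a quantum opponent, using only classical moves. The transcribed game is bisimilar to the original, so classically nothing has changed. But the transcript grows with every move, and it is natural to ask:
\begin{enumerate}
\item For which games is the quantum variant defined without a transcript?
\item In those games, does a classical win survive a quantum opponent?
\item If it does not, how much has to be remembered to save it?
\end{enumerate}
We answer all three questions for the \emph{completely valid} moves of~\cite[Section~3.2]{SWS26}, under which every component of a superposition has to obey the rules by itself.

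The answer to the second question is far from the injective case. There, the guarantees depend only on which positions occur in the superposition. Without a transcript the amplitudes matter as well. A single move can be made to test a system of polynomial equations in the amplitudes, and the two players become the quantifiers of a sentence about the real numbers.

\subsubsection*{Related Work.}
The closest work is~\cite{SWS26}. It contains a non-injective game with four positions in which a player can be left without a completely valid move, and its theorems on the quantum variant assume injectivity.

Dorbec and Mhalla~\cite{DM17} define quantum combinatorial games in which a position is a set of classical positions and moves need not be unitary. In that framework Burke, Ferland and Teng~\cite{BFT20} show that games solvable in polynomial time can become PSPACE-complete when started from a superposition. They also prove a \emph{PSPACE barrier}: the quantum variant of a game of polynomially bounded length stays in PSPACE. Our games have polynomially bounded length, so the corresponding statement for completely valid unitary moves is false unless $\mathrm{NEXP}=\mathrm{PSPACE}$. The frameworks differ, and our results say nothing about theirs.

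Meijer, de Mesmay, Miltzow, Schaefer and Stade~\cite{MMMSS25} introduce the class $\QR$ of problems that reduce to the first-order theory of the reals, and give complete problems in the form of continuous geometric games. Our instances contain no numbers or geometry: an instance is a finite directed graph with some marked vertices. Encoding arithmetic in purely combinatorial data is the theme of Mn\"ev's universality theorem~\cite{Mne88}.

We use several known ideas. Completely valid moves are a form of the Z-local unitaries of Aaronson and Ambainis~\cite{AA05}. The link between zero patterns of unitaries and matchings is standard; see Severini~\cite{Sev03}. Recording the history to obtain reversibility is familiar from Bennett~\cite{Ben73}, and a register that remembers a single step is used in Szegedy's quantum walk~\cite{Sze04}. Our test rests on the orthogonality of the star space and the cycle space of an electrical network~\cite[Chapter~2]{LP16}.

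\subsubsection*{Our contribution}
We show that no player can ever be left without a move exactly when each layer of the game has a matching into the next (Proposition~\ref{prop:playable}). We call these games \emph{playable}. Every injective game is playable, and any game becomes playable once the players may resign.

For playable games given as explicit graphs, we determine how hard it is to decide whether the starting player $X$ can guarantee a win against her opponent $O$:
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
$X$ plays & $O$ plays & complexity & \\ \hline
classically & classically & linear time & Proposition~\ref{prop:classical-opponent}\\
quantumly & classically & linear time & Proposition~\ref{prop:classical-opponent}\\
classically & quantumly & NP-complete & Theorem~\ref{thm:classical-player}\\
quantumly & quantumly & $\QR$-complete & Theorem~\ref{thm:main} and Corollary~\ref{cor:complexity}
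\end{tabular}
\end{center}
For injective games these four problems coincide.

The last line is our main result. From a sentence about the reals we build a game that $X$ wins classically. If the sentence is true she also wins the quantum variant with certainty. If it is false, $O$ can win with probability as close to one as he likes. A sentence with $k$ quantifier blocks, the first and last existential, takes $k+10$ moves. It follows that the problem is unconditionally outside NP. It also follows that every real algebraic number is needed to win some game of eleven moves, even against an opponent who uses only rational amplitudes (Corollary~\ref{cor:algebraic}).

Finally, we find the exact worst-case size of a scratch register that restores the classical win (Theorem~\ref{thm:scratch}). For a quantum player it does not depend on the length of the game. For a classical player the number of bits grows linearly with the length.

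\subsubsection*{Organization of the paper.}
Section~\ref{sec:games} defines the games and characterizes the playable ones. Section~\ref{sec:keeping} treats the variants with a classical player, and scratch registers. The main result is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:applications}. Section~\ref{sec:conclusion} discusses limitations and open problems. Three routine proofs are in Appendix~\ref{app:proofs}.

\section{Formal approach to games without transcripts}\label{sec:games}

As in~\cite{SWS26} we consider finite games of fixed length, where a play that ends early is padded with skip moves. We include the number of moves played in the position, so that the game is a layered graph.

\begin{definition}\label{def:game}
A \textbf{game} $\G$ of \textbf{length} $N$ consists of disjoint finite \textbf{layers} of positions $G_0=\{0\},G_1,\dots,G_N$, a relation $g\to h$ from each layer to the next, and a set $\W\subseteq G_N$ of \textbf{wins} for $X$. If $g\to h$, then $h$ is a \textbf{child} of $g$ and $g$ is a \textbf{parent} of $h$. Every position outside $G_N$ must have a child, and every position other than $0$ a parent. Move $i$ leads from $G_{i-1}$ to $G_i$. It is made by $X$ if $i$ is odd and by $O$ if $i$ is even.
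\end{definition}

The set $\W$ stands for an arbitrary target outcome, so ties may be counted on either side. We count the rest of $G_N$ as wins for $O$. A game that is injective in the sense of~\cite{SWS26} has at most one parent for each position. We write $\C^S$ for the Hilbert space with orthonormal basis $\{\ket g: g\in S\}$.

\begin{definition}\label{def:quantum}
A \textbf{state} of the \textbf{quantum variant} $\G^Q$ is a unit vector $\varphi=\sum_{g\in G_i}\varphi_g\ket g$ on one layer. The \textbf{mass} of $g$ is $|\varphi_g|^2$. The positions of positive mass are called \textbf{occupied} and form the \textbf{support} $\Supp\varphi$.

For $i<N$, a \textbf{move} on $\varphi$ is a linear isometry $U\colon \C^{\Supp\varphi}\to\C^{G_{i+1}}$ such that $\bra hU\ket g=0$ unless $g\to h$. It leads to the state $U\varphi$. The move is \textbf{classical} if every $U\ket g$ is a basis vector.

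Play starts in $\ket0$, both players always know the state, and the state is measured after move $N$. We say that $X$ \textbf{guarantees a win} if she has a strategy under which the final support lies in $\W$, whatever $O$ does.
\end{definition}

Every move extends to a unitary on a register that holds all positions, so these are the completely valid moves of~\cite{SWS26}. As there, we write $\G^\CQ$, $\G^\QC$ and $\G^\CC$ when $X$, respectively $O$, respectively both, may only make classical moves.

\begin{remark}
The main definition of~\cite{SWS26} is more permissive: it only asks that each position in $\Supp(U\varphi)$ be a child of some position in $\Supp\varphi$. A quantum player can then jump to any one child of any one component. She is never stuck, and she can follow any classical winning strategy. The obstacle described in the introduction is met by a quantum player only under complete validity, which is why we use that notion.
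\end{remark}

\subsection{When the game can be played}

A \textbf{matching} of $S\subseteq G_i$ is an injective map $\omega\colon S\to G_{i+1}$ with $g\to\omega(g)$ for all $g\in S$. The classical moves on $\varphi$ are the maps $\ket g\mapsto\ket{\omega(g)}$ for matchings $\omega$ of $\Supp\varphi$.

\begin{lemma}\label{lem:basic}
Let $\varphi$ be a state with support $S\subseteq G_i$, where $i<N$.
\begin{enumerate}
\item There is a move on $\varphi$ if and only if $S$ has a matching.
\item In that case there is a move with rational entries after which every child of every position in $S$ is occupied. We call such a move a \textbf{flood}.
\item After any move on $\varphi$, every $g\in S$ has an occupied child.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A matching gives a classical move. Conversely, an isometry has a non-zero $|S|\times|S|$ minor, and a non-zero term in the expansion of this determinant is a matching.

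2. Take a matching $\omega$, and assign every child of $S$ outside its image to one of its parents in $S$. This partitions the children of $S$ into sets $D_g\ni\omega(g)$, where $D_g$ consists of children of $g$. Let $U\ket g$ be a unit vector with support $D_g$. It can be taken rational, since rational points are dense in every unit sphere.

3. The inner product of $U\ket g$ and $U\varphi$ is $\varphi_g\neq0$, and $U\ket g$ is supported on the children of $g$.
\end{proof}

\begin{definition}
A game is \textbf{playable} if each of the layers $G_0,\dots,G_{N-1}$ has a matching.
\end{definition}

\begin{proposition}\label{prop:playable}
Every state of $\G^Q$ that is reachable in fewer than $N$ moves admits a move if and only if $\G$ is playable.
\end{proposition}
\begin{proof}
A matching of a layer restricts to a matching of each subset, which gives one direction. For the other, let both players flood at every move. Every position other than $0$ has a parent, so after $i$ moves the support is all of $G_i$. Now apply Lemma~\ref{lem:basic}(1).
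\end{proof}

\begin{remark}
Playability can be checked in polynomial time by bipartite matching. Any game can be made playable by allowing resignation: give each position outside $G_N$ a new child of its own, from which forced moves lead to a loss for the player who went there. This does not change the classical winner, and it multiplies the number of positions by at most $N+1$. Transcripts can multiply it by a factor exponential in $N$.
\end{remark}

Playability is not enough for the quantum Zermelo theorem. Consider two games of length three. In both, the first move is forced and $O$ then chooses among $a_1,\dots,a_\Delta$.

\begin{example}[The fan]\label{ex:fan}
Let $a_j$ have the children $w$ and $\ell_j$, and let $\W=\{w\}$. Classically $X$ wins. But suppose $O$ plays the uniform superposition of the $a_j$. The vectors $U\ket{a_j}$ are orthogonal and can overlap only in $w$, so at most one of them has a component on $w$. Hence $X$ wins with probability at most $1/\Delta$, even with quantum moves.
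\end{example}

\begin{example}\label{ex:rotate}
Let $\Delta=2$, let both $a_1$ and $a_2$ have the children $w$ and $\ell$, and let $\W=\{w\}$. If $O$ occupies both $a_1$ and $a_2$, a classical $X$ has to send one of them to $\ell$. A quantum $X$ rotates the state to $\ket w$ and wins with certainty.
\end{example}

\section{Keeping a classical win}\label{sec:keeping}

\subsection{When one of the players is classical}

Quantum moves never give $X$ a guarantee that she lacks classically. This half of the quantum Zermelo theorem does not need injectivity.

\begin{proposition}\label{prop:classical-opponent}
For a playable game $\G$ the following are equivalent: $X$ has a winning strategy in $\G$; she guarantees a win in $\G^\CC$; she guarantees a win in $\G^\QC$.
\end{proposition}
\begin{proof}
If $X$ has a winning strategy she can follow it with classical moves, since against a classical $O$ the state remains a basis vector.

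Call a position \emph{bad} if $X$ has no winning strategy from it, and suppose that $0$ is bad. We show that a classical $O$ can keep a bad position occupied until the end. Let $g$ be occupied and bad. If $X$ is to move, all children of $g$ are bad, and one of them will be occupied by Lemma~\ref{lem:basic}(3). If $O$ is to move, $g$ has a bad child $h$. He takes a matching $\omega$ of the support. If $h$ is not in its image, he changes $\omega(g)$ to $h$, which leaves $\omega$ injective. The resulting classical move occupies $h$.
\end{proof}

These conditions can be decided in linear time by backward induction. A guarantee in $\G^\CQ$ implies one in $\G^Q$, which implies one in $\G^\QC$. Examples~\ref{ex:rotate} and~\ref{ex:fan} show that neither implication can be reversed.

Let $\omega$ be a positional strategy for $X$, that is, a choice of a child for each position in which she is to move. Write $R(\omega)$ for the set of positions that occur in plays following $\omega$. We call $\omega$ \textbf{reversible} if no two positions of $R(\omega)$ are sent to the same child.

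\begin{theorem}\label{thm:classical-player}
For a playable game $\G$, player $X$ guarantees a win in $\G^\CQ$ if and only if she has a reversible winning strategy in $\G$. Deciding this for an explicitly given playable game is NP-complete, already for games of length five.
\end{theorem}
\begin{proof}
Let $\omega$ be reversible and winning. As long as the support lies in $R(\omega)$, the restriction of $\omega$ to it is a matching, so $X$ can play it. Neither this move nor any move of $O$ takes the support out of $R(\omega)$. Hence the final support lies in $\W$.

Conversely, let $X$ follow a strategy that guarantees a win, and let $O$ always flood. Call the successive supports $S_0,\dots,S_N$. The moves of $X$ are matchings of the $S_i$ with $i<N$ even. Extend them arbitrarily to a positional strategy $\omega$. For odd $i<N$, the set $S_{i+1}$ consists of all children of $S_i$. Therefore $R(\omega)=S_0\cup\dots\cup S_N$, and $\omega$ is reversible and winning.

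The strategy $\omega$ is a certificate for membership in NP. Hardness is shown in Appendix~\ref{app:proofs}.
\end{proof}

If every position has at most one parent, every strategy is reversible. All four variants then agree, which is the quantum Zermelo theorem of~\cite{SWS26} for completely valid moves.

\subsection{How much has to be remembered}

Instead of a transcript, we now give $X$ a register that she may overwrite and $O$ may not. Write $[m]=\{1,\dots,m\}$.

\begin{definition}
The \textbf{scratch variant} $\G[m]$ has starting position $(0,1)$, layers $G_i\times[m]$ for $i\geq1$, and wins $\W\times[m]$. A move $g\to h$ of $X$ gives the moves $(g,s)\to(h,s')$ for all $s,s'$. A move $g\to h$ of $O$ gives the moves $(g,s)\to(h,s)$.
\end{definition}

The scratch variant has the same classical winner as $\G$, and it is playable if $\G$ is.

\begin{theorem}\label{thm:scratch}
Let $\G$ be a playable game of length $2n+1$ in which $X$ has a winning strategy and every position has at most $\Delta$ parents.
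\begin{enumerate}
\item If $m\geq\Delta$, then $X$ guarantees a win in $\G[m]^Q$.
\item If $m\geq\Delta^n$, then $X$ guarantees a win in $\G[m]^\CQ$.
\end{enumerate}
For all $\Delta,n\geq1$ there is such a game for which both bounds on $m$ are necessary.
\end{theorem}
\begin{proof}
Let $\omega$ be a winning positional strategy.

1. Player $X$ keeps the support inside $R(\omega)\times\{1\}$. Moves of $O$ preserve this. On her turn, for each $h$ in the next layer let $P_h$ be the set of occupied positions $(g,1)$ with $\omega(g)=h$. Since $|P_h|\leq m$, there is an isometry $\C^{P_h}\to\C^{\{h\}\times[m]}$ that sends the component of the state on $P_h$ to a multiple of $\ket{h,1}$. She plays the direct sum of these isometries.

2. Number the parents of each position. In each move after her first, $X$ plays $\omega$ and appends to the register the number of the parent she came from. This is reversible, and takes $n$ digits in base $\Delta$.

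For necessity, put $n$ fans in series. The first move is forced and leads to $w_0$. For $1\leq i\leq n$, the children of $w_{i-1}$ are $a_{i,1},\dots,a_{i,\Delta}$, and the children of $a_{i,j}$ are $w_i$ and $\ell_{i,j}$. From each $\ell_{i,j}$ a separate chain of forced moves leads to the last layer, and $\W=\{w_n\}$. By Lemma~\ref{lem:basic}(3), to guarantee a win $X$ must never occupy a position over some $\ell_{i,j}$. Let $O$ always flood, so that each of his moves multiplies the size of the support by $\Delta$.

Classical moves preserve that size, and the final support lies in $\{w_n\}\times[m]$. So a classical $X$ needs $m\geq\Delta^n$. For a quantum $X$, consider her move $U$ at time three. Let $\varphi^j\neq0$ be the component of the state on $\{a_{1,j}\}\times[m]$. Only $U\varphi^j$ can contribute amplitude to $\{\ell_{1,j}\}\times[m]$, so it must have none there. Hence $U\varphi^1,\dots,U\varphi^\Delta$ are non-zero orthogonal vectors in $\C^{\{w_1\}\times[m]}$, and $m\geq\Delta$.
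\end{proof}

So a quantum player who knows the state can erase by interference what a classical player has to store. When there is no spare room, whether she can erase depends on the amplitudes. This is the subject of the next section.

\section{Two quantum players}\label{sec:main}

We consider first-order sentences about the real numbers, written with $0,1,+,-,\times,<,=$. The following normal form is standard; Appendix~\ref{app:proofs} has a proof.

\begin{lemma}\label{lem:normal}
Every sentence can be transformed in polynomial time into an equivalent sentence
\begin{equation}\label{eq:normal}
\exists T_1\,\forall T_2\,\cdots\,\exists T_k\colon\quad F(T_1,\dots,T_k)=0 ,
\end{equation}
where $k$ is odd, the $T_j$ are blocks of variables, and $F$ is given by a circuit over $1,+,-,\times$. A prenex sentence whose first and last blocks are existential keeps its number of blocks.
\end{lemma}

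\begin{theorem}\label{thm:main}
From a sentence $\Phi$ of the form~\eqref{eq:normal} one can compute in polynomial time a playable game $\G_\Phi$ of length $k+10$ with the following properties.
\begin{enumerate}
\item Only one final position is a loss for $X$, and she has a classical winning strategy.
\item If $\Phi$ is true, then $X$ guarantees a win in $\G_\Phi^Q$.
\item If $\Phi$ is false, then for every $\varepsilon>0$ player $O$ has a strategy in $\G^Q_\Phi$ that wins with probability at least $1-\varepsilon$, whatever $X$ does.
\end{enumerate}
\end{theorem}

The proof has three parts. We first build a single move that tests equations in the masses. We then show that these equations can express $F=0$. Finally we let the players choose the masses in turn.

\subsection{A move that tests equations}

Let $V$ be a finite set, and orient each edge of the complete graph on $V$ arbitrarily. Put $\partial(e,v)=1$ if $v$ is the head of $e$, and $\partial(e,v)=-1$ if $v$ is its tail. A \emph{circulation} is a complex function $z$ on the edges with $\sum_{e\ni v}\partial(e,v)z(e)=0$ for every $v$.

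For an oriented simple cycle $C$, let $z_C(e)$ be $1$ or $-1$ if $C$ traverses $e$ forwards or backwards, and $0$ if $e$ is not on $C$. The circulations supported on $C$ are exactly the multiples of $z_C$.

\begin{definition}
Let $\Cyc$ be a family of oriented simple cycles. A vector $x\in\R_{>0}^V$ is \textbf{balanced} if
\begin{equation}\label{eq:balanced}
\sum_{e=uv}z_C(e)\,z_D(e)\,x_ux_v=0\qquad\text{for all distinct }C,D\in\Cyc .
\end{equation}
\end{definition}

This condition is invariant under scaling $x$, and it does not involve the vertices that lie on no cycle.

\begin{definition}\label{def:test}
The \textbf{test} for $(V,\Cyc)$ is the following pair of layers. The first layer is divided into \textbf{groups}: the set $V$, and a pair $\{C',C''\}$ for each $C\in\Cyc$. The second layer consists of:
\begin{itemize}
\item a \textbf{sink} $s_H$ for each group $H$, whose parents are the members of $H$;
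\item a position for each edge $e$ of the complete graph on $V$, whose parents are the two ends of $e$ and the positions $C',C''$ for all $C\in\Cyc$ that contain $e$;
\item for each position of the first layer, a private child that has no other parent.
\end{itemize}
The edges and the private children are called \textbf{alarms}.
\end{definition}

\begin{lemma}\label{lem:test}
Let $\varphi$ be a state that occupies the whole first layer of the test. There is a move on $\varphi$ that leaves all alarms unoccupied if and only if $(1/|\varphi_v|^2)_{v\in V}$ is balanced.
\end{lemma}
\begin{proof}
Phases can be absorbed into the columns of a move, so we may assume that all amplitudes of $\varphi$ are positive. Write $\varphi^H$ for the component of $\varphi$ on a group $H$. Put $a=\varphi^V/\|\varphi^V\|$, and $\pi_e=a_ua_v$ for an edge $e=uv$. Define
\[
c_v=a_v\ket{s_V}+\sum_{e\ni v}\partial(e,v)\frac{\pi_e}{a_v}\ket e\quad(v\in V),
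\qquad
y_C=\sum_e\frac{z_C(e)}{\pi_e}\ket e\quad(C\in\Cyc).
\]
These vectors have three properties.
\begin{enumerate}
\item[(a)] The $c_v$ are orthonormal, and $\sum_va_vc_v=\ket{s_V}$. Indeed, $\|c_v\|^2=a_v^2+\sum_{u\neq v}a_u^2=1$, and for $e=uv$ we have $\langle c_u|c_v\rangle=a_ua_v-\pi_e^2/(a_ua_v)=0$. In the sum, the two contributions to each edge cancel.
\item[(b)] A vector $y$ supported on the edges is orthogonal to all $c_v$ if and only if $e\mapsto\pi_ey_e$ is a circulation. So among the vectors supported on a cycle $C$, those orthogonal to all $c_v$ are the multiples of $y_C$.
\item[(c)] We have $\langle y_C|y_D\rangle=\sum_{e=uv}z_C(e)z_D(e)/(a_u^2a_v^2)$. So the $y_C$ are pairwise orthogonal if and only if $(1/|\varphi_v|^2)_{v\in V}$ is balanced.
\end{enumerate}
For each group $H=\{C',C''\}$, let $\psi_C$ be a unit vector in $\C^H$ orthogonal to $\varphi^H$.

Suppose the vector is balanced. Put $U\ket v=c_v$ for $v\in V$. For $H=\{C',C''\}$ put $U\varphi^H=\|\varphi^H\|\,\ket{s_H}$ and $U\psi_C=y_C/\|y_C\|$. By (a), (b) and (c) this is an isometry, and it respects the moves of the test. It sends each $\varphi^H$ to a multiple of $\ket{s_H}$, so no alarm is occupied.

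Conversely, let $U$ be a move with $U\varphi=\sum_H\lambda_H\ket{s_H}$. We are free to multiply rows of $U$ by phases, so we may assume $\lambda_H\geq0$. We have $\varphi=U^*U\varphi$, and $U^*\ket{s_H}$ is supported on $H$. Therefore
\begin{equation}\label{eq:row}
\varphi^H=\lambda_HU^*\ket{s_H}\qquad\text{for every group }H .
\end{equation}
It follows that $\|\varphi^H\|\leq\lambda_H$. The squares of both sides sum to one over $H$, so equality holds for every $H$. By~\eqref{eq:row} the inner product of $U\varphi^H$ and $\lambda_H\ket{s_H}$ is $\lambda_H^2$, and both vectors have norm $\lambda_H$. Hence
\begin{equation}\label{eq:group}
U\varphi^H=\lambda_H\ket{s_H}\qquad\text{for every group }H .
\end{equation}

We now determine the columns $U\ket v$ for $v\in V$. The row of a private child is zero, since that child is unoccupied and its only parent is occupied. By~\eqref{eq:row} we have $\bra{s_V}U\ket v=a_v$. For an edge $e=uv$, equation~\eqref{eq:group} gives $a_u\bra eU\ket u+a_v\bra eU\ket v=0$. So there is $\gamma_e\in\C$ with
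\[
\bra eU\ket u=\gamma_e\,\partial(e,u)\,\pi_e/a_u
\qquad\text{and}\qquad
\bra eU\ket v=\gamma_e\,\partial(e,v)\,\pi_e/a_v .
\]
The columns of $u$ and $v$ overlap only in the rows $s_V$ and $e$. Their orthogonality therefore says that $a_ua_v(1-|\gamma_e|^2)=0$, so $|\gamma_e|=1$. After multiplying row $e$ by $\overline{\gamma_e}$ for every $e$, we have $U\ket v=c_v$ for all $v\in V$.

Finally let $H=\{C',C''\}$. The unit vector $U\psi_C$ is orthogonal to $\ket{s_H}$ by~\eqref{eq:group}, so it is supported on the edges of $C$. It is orthogonal to all $c_v$, so by (b) it is a non-zero multiple of $y_C$. The vectors $U\psi_C$ are pairwise orthogonal, and (c) finishes the proof.
\end{proof}

\begin{remark}
Give the edge $uv$ the electrical resistance $x_ux_v$. Then~\eqref{eq:balanced} says that unit currents around any two of the cycles are orthogonal in the energy inner product. A vertex lies on many edges, so one mass can take part in many equations at once.
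\end{remark}

\subsection{Arithmetic with cycles}

\begin{lemma}\label{lem:arithmetic}
Let $F^+$ and $F^-$ be polynomials in variables indexed by a set $I$, given by circuits over $1,+,\times$. One can compute in polynomial time a set $A$ and a family $\Cyc$ of cycles in the complete graph on the disjoint union $\{o\}\cup I\cup A$, such that:
\begin{enumerate}
\item every balanced $x$ satisfies
\begin{equation}\label{eq:F}
F^+\bigl((x_i/x_o)_{i\in I}\bigr)=F^-\bigl((x_i/x_o)_{i\in I}\bigr);
\end{equation}
\item if numbers $x_i\geq x_o>0$ $(i\in I)$ satisfy~\eqref{eq:F}, then they extend to a balanced $x$ with $x_a\geq x_o$ for all $a\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $A$ will consist of all new indices introduced below.

\emph{Gates.} Represent the constant $1$ by the index $o$, each input by its index in $I$, and each other gate by a new index. For a gate $g$ with arguments $a$ and $b$, write down the equation
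\[
x_gx_o-x_ax_o-x_bx_o=0\qquad\text{or}\qquad x_gx_o-x_ax_b=0,
\]
for a sum or a product respectively. For the two outputs $g^+,g^-$ write down $x_{g^+}x_o-x_{g^-}x_o=0$. In a positive solution, $x_g/x_o$ is the value of gate $g$, so~\eqref{eq:F} holds. Conversely, inputs that satisfy~\eqref{eq:F} give a solution in this way. If they are all at least $x_o$, then so is every $x_g$.

\emph{Copies.} Replace each single occurrence of a variable $x_a$ in these equations, including each occurrence of $x_o$, by a new variable $x_b$. For each replacement take two more new variables $x_c,x_d$ and add the equations
\[
x_ax_c-x_bx_d=0,\qquad x_ax_d-x_bx_c=0 .
\]
Together they give $x_a^2x_cx_d=x_b^2x_cx_d$, so $x_a=x_b$ in every positive solution. Conversely, if $x_a=x_b$, they are satisfied by $x_c=x_d=x_o$.

Every equation now has the form $\sum_{i=1}^r\epsilon_i\,x_{u_i}x_{v_i}=0$, with $r\in\{2,3\}$, signs $\epsilon_i=\pm1$, and $2r$ distinct indices. Moreover, no monomial occurs in two equations.

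\emph{Cycles.} For each such equation take new vertices $w_1,\dots,w_r,w_1',\dots,w_r'$. Let $C$ be the cycle
\[
u_1,v_1,w_1,\ u_2,v_2,w_2,\ \dots,\ u_r,v_r,w_r .
\]
Let $D$ be obtained from $C$ by replacing each $w_i$ with $w_i'$, and by swapping $u_i$ and $v_i$ whenever $\epsilon_i=-1$. The common edges of $C$ and $D$ are the edges $u_iv_i$, and $z_Cz_D=\epsilon_i$ on these. So condition~\eqref{eq:balanced} for $C$ and $D$ is the given equation.

Let $\Cyc$ consist of all these cycles. Cycles that come from different equations share no edge, so they impose no condition. The variables of the vertices $w_i,w_i'$ occur in no condition, and may be set to $x_o$.
\end{proof}

\subsection{The game}\label{sec:construction}

Let $\Phi$ be as in~\eqref{eq:normal}. For each of its variables $t$ take two indices $t^+,t^-$, and let $I$ be the set of all these indices. Substitute $t=\xi_{t^+}-\xi_{t^-}$ in $F$. The result can be written as $F^+(\xi)-F^-(\xi)$, with $F^\pm$ given by circuits over $1,+,\times$ of linear size. To see this, represent each gate as a formal difference, write $1$ as $(1+1)-1$, and use
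\[
(a^+-a^-)(b^+-b^-)=(a^+b^++a^-b^-)-(a^+b^-+a^-b^+).
\]
Let $A$ and $\Cyc$ be given by Lemma~\ref{lem:arithmetic}. With new symbols $r_j,f_j,d_j$, put
\begin{align*}
B_0&=\{o\}\cup\{r_j,f_j:1\leq j\leq k\}\cup\{C',C'':C\in\Cyc\},\\
B_j&=\{d_j\}\cup\{t^+,t^-:t\in T_j\}\qquad(1\leq j<k),\\
B_k&=\{d_k\}\cup\{t^+,t^-:t\in T_k\}\cup A,\\
V&=\{o\}\cup\{f_1,\dots,f_k\}\cup B_1\cup\dots\cup B_k .
\end{align*}
We call $r_j$ a \emph{reservoir} and $f_j$ a \emph{filler}. The symbol $d_j$ will take up surplus mass.

We describe the layers of $\G_\Phi$ in terms of \emph{wires}, which are names that persist through consecutive layers. By default a wire has one child, namely the same wire in the next layer. If a wire \emph{splits into} a set, it ends, and its children are the new wires in that set. If a wire \emph{may also move} to another wire, it has that child in addition to the default one. The table lists all exceptions to the default. Its two rows with a parameter apply for $1\leq j\leq k$, so that moves $8,\dots,k+6$ each have two exceptions.

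\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
move & player & exceptions\\ \hline
$1$ & $X$ & $0$ splits into $\{q_0\}$\\
$2$ & $O$ & $q_0$ splits into $\{\kappa,q\}$\\
$3$ & $X$ & $q$ splits into $B_0$\\
$4$ & $O$ & every wire of $B_0$ may also move to $o$\\
$5$ & $X$ & none\\
$6$ & $O$ & $o$ may also move to every wire of $B_0$\\
$6+j$ & $X$ if $j$ is odd, else $O$ & $r_j$ splits into $B_j$\\
$7+j$ & $O$ if $j$ is odd, else $X$ & $f_j$ may also move to every wire of $B_j$\\
$k+8$ & $X$ & the wires other than $\kappa$ enter the test for $(V,\Cyc)$\\
$k+9$ & $O$ & every alarm may also move to a new wire $\beta$\\
$k+10$ & $X$ & $\beta$ and $\kappa$ end; $\beta$ has the child $w$, and $\kappa$ the children $w,\ell$
\end{tabular}
\end{center}
After move $k+7$ the wires other than $\kappa$ are those of $V$ and the pairs $C',C''$, as the test requires. After the test they are its sinks and alarms. All final positions except $\ell$ are wins for $X$.

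The idea is as follows. The wire $\kappa$ carries the stake of the game. The player who owns block $T_j$ chooses its values by distributing the mass of $r_j$ over $B_j$. If that player leaves a wire empty, the other one can fill it from $f_j$. Moves $4$ and $6$ do the same for $B_0$. If the test fails, $O$ gets some mass onto $\beta$, and this blocks the way from $\kappa$ to $w$.

Call a wire \emph{plain} in a move if it has only its default child. Call a state \emph{full} if all wires of its layer are occupied, except possibly $\kappa$.

\begin{lemma}\label{lem:wires}
An occupied plain wire keeps its mass. Moreover, if one of the moves $4,\dots,k+7$ is made on a full state, then every wire that does not split in that move keeps its mass.
\end{lemma}
\begin{proof}
If $u$ is plain and occupied, then $U\ket u$ is $\ket u$ times a phase. All other columns of $U$ are orthogonal to it, so they vanish in row $u$. This proves the first claim.

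In moves $4,\dots,k+7$, every additional child of a wire $v$ is a wire of $B_0\cup\dots\cup B_k$ that is plain in that move. On a full state this wire is occupied, so the column $U\ket v$ vanishes in its row. Hence $U\ket v$ is $\ket v$ times a phase, and $v$ keeps its mass by the same argument.
\end{proof}

\begin{proof}[of \emph{\textbf{Theorem~\ref{thm:main}}}]
The game has polynomial size. It is playable: match each wire to its default child if it has one, each splitting wire to one of its children, each position in the test to its private child, and finally $\beta$ to $w$ and $\kappa$ to $\ell$. The only way to reach $\ell$ is for $X$ to choose it over $w$. This proves the first property.

From move $3$ to move $k+9$ the wire $\kappa$ is plain and is not connected to any other wire. So its mass is constant, and we may treat the rest of the state separately. If that rest is zero, $X$ wins by sending $\kappa$ to $w$. Otherwise we normalize it to a unit vector. For an occupied wire $v$, let $x_v$ be the reciprocal of its mass.

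Suppose that move $6$ has led to a full state. From then on $o$ is plain until the test, and so are the wires of $B_j$ once they exist. As soon as all wires of $B_j$ are occupied, we give each $t\in T_j$ the \emph{value}
\[
(x_{t^+}-x_{t^-})/x_o .
\]
By Lemma~\ref{lem:wires} this value does not change before the test. Equation~\eqref{eq:F} says exactly that $F$ vanishes at these values. The players have the following two operations.
\begin{itemize}
\item \emph{Choosing.} If $r_j$ is occupied, the player who splits it can occupy all of $B_j$ and give $T_j$ any real values. It suffices to take the $x_{t^\pm}$ with the required differences, to take all $x_v$ with $v\in B_j\setminus\{d_j\}$ large enough, and to put the remaining mass on $d_j$.
\item \emph{Filling.} If $f_j$ is occupied, the player who makes move $7+j$ can ensure that $f_j$ and all of $B_j$ are occupied afterwards. It suffices to send $\ket{f_j}$ to the uniform superposition of $f_j$ and the unoccupied wires of $B_j$, and the occupied wires of $B_j$ to their default children.
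\end{itemize}
Filling $B_{j-1}$ and choosing $B_j$ involve disjoint sets of wires, so they can be combined in move $6+j$. The choice may then depend on the values of $T_{j-1}$ that result from the filling.

\emph{Suppose that $\Phi$ is true.} Let $\eta=1/(|B_0|+|B_k|)$. In move $3$, player $X$ puts mass $(|B_k|+1)\eta$ on $r_k$ and mass $\eta$ on every other wire of $B_0$. The state is full, so by Lemma~\ref{lem:wires} moves $4$ to $6$ change no mass. In particular $x_o=1/\eta$.

In move $6+j$, for odd $j$, she fills $B_{j-1}$ if $j>1$. She then chooses values for $T_j$ by following a winning strategy of the existential player for $\Phi$. After each of these moves the state is full. By Lemma~\ref{lem:wires}, the reply of $O$ can therefore only distribute the mass of $r_{j+1}$ over $B_{j+1}$, and for $j=k$ it changes no mass at all. So the values are produced in the order of the quantifiers, and they satisfy $F=0$.

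In the last of these moves $X$ also has to choose the masses on $A$. Each wire of $B_j$ with $j<k$ received its mass from $r_j$ or from $f_j$, so it has mass at most $\eta$, that is, $x_v\geq x_o$. She takes $x_{t^\pm}\geq x_o$ for $t\in T_k$ as well. By Lemma~\ref{lem:arithmetic}(2) there are numbers $x_a\geq x_o$ for $a\in A$ that make $x$ balanced. Each wire of $B_k\setminus\{d_k\}$ then needs mass at most $\eta$. The reservoir $r_k$ has enough for this, with a positive remainder for $d_k$.

The state that enters the test is thus full, and $x$ is balanced. By Lemma~\ref{lem:test}, $X$ can leave all alarms unoccupied. Then $\beta$ stays unoccupied. In the last move she sends $\kappa$ to $w$, if it is occupied, and wins with certainty.

\emph{Suppose that $\Phi$ is false}, and let $0<\varepsilon<1$. In move $2$, player $O$ puts mass $1-\varepsilon$ on $\kappa$ and the rest on $q$. After move $3$ some wire of $B_0$ is occupied. He floods in move $4$, which occupies $o$. It is still occupied after move $5$. He floods again in move $6$, which makes the state full.

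In move $7+j$, for odd $j$, he fills $B_j$. If $j<k$, he also chooses values for $T_{j+1}$ by following a winning strategy of the universal player for $\Phi$. After each of these moves the state is full. By Lemma~\ref{lem:wires}, each move of $X$ among moves $7,\dots,k+6$ can only distribute the mass of her reservoir.

So the state that enters the test is full, and the values satisfy $F\neq0$. By Lemma~\ref{lem:arithmetic}(1), $x$ is not balanced. By Lemma~\ref{lem:test}, some alarm is occupied after move $k+8$. Player $O$ floods in move $k+9$, which occupies $\beta$. In the last move, $U\ket\beta$ has to be a multiple of $\ket w$. Since $U\ket\kappa$ is orthogonal to it, $U\ket\kappa$ is a multiple of $\ket\ell$. Hence $O$ wins with probability $1-\varepsilon$.
\end{proof}

\section{Applications: complexity and amplitudes}\label{sec:applications}

Let $\QR$ be the class of problems that have a polynomial-time many-one reduction to the set of true sentences about the reals~\cite{MMMSS25}. The class $\Sigma_k\R$ is defined in the same way from prenex sentences with $k$ blocks, the first existential~\cite{SS24}. Thus $\Sigma_1\R=\exists\R$.

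We use two known bounds. The theory of the reals is NEXP-hard, already without multiplication~\cite{FR74,Ber80}. It is decidable in exponential space, and in polynomial space for each fixed number of blocks~\cite{BKR86,Ren92}.

\begin{corollary}\label{cor:complexity}
Consider the problem of deciding, for an explicitly given playable game $\G$, whether $X$ guarantees a win in $\G^Q$.
\begin{enumerate}
\item The problem is $\QR$-complete. In particular it is NEXP-hard, lies in EXPSPACE, and does not lie in NP.
\item For each fixed odd $k$, its restriction to games of length $k+10$ is $\Sigma_k\R$-hard and lies in $\Sigma_{k+10}\R$.
\end{enumerate}
The hardness statements hold under the promise that $X$ wins classically, and that in $\G^Q$ either she guarantees a win or $O$ can win with probability arbitrarily close to one.
\end{corollary}
\begin{proof}
Hardness follows from Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}. A game of length $N$ can be described by a sentence of polynomial size with $N$ blocks; see Appendix~\ref{app:proofs}. The last claim in the first item follows from $\mathrm{NP}\neq\mathrm{NEXP}$, which is a consequence of the nondeterministic time hierarchy theorem.
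\end{proof}

By Theorem~\ref{thm:scratch}, all of this hardness disappears when $X$ is given a scratch register as large as the board register. She then guarantees a win exactly when she wins classically.

The construction also shows which numbers a quantum player needs.

\begin{corollary}\label{cor:algebraic}
For every real algebraic number $\alpha$ there is a playable game $\G$ of length $11$ with the following properties.
\begin{enumerate}
\item Player $X$ guarantees a win in $\G^Q$.
\item Suppose that the entries of her moves must lie in a subfield $K\subseteq\C$ that is closed under conjugation and does not contain $\alpha$. Then for every $\varepsilon>0$, player $O$ can win with probability at least $1-\varepsilon$, using only moves with rational entries.
\end{enumerate}
\end{corollary}
\begin{proof}
Take an integer polynomial $P$ and rationals $a<b$ such that $\alpha$ is the only root of $P$ between $a$ and $b$. Bring the true sentence $\exists t\,(P(t)=0\wedge a<t<b)$ into the form~\eqref{eq:normal} with $k=1$, as in Appendix~\ref{app:proofs}. Every real zero of the resulting $F$ has $t=\alpha$. Let $\G$ be the corresponding game. The first property is Theorem~\ref{thm:main}(2).

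For the second, $O$ uses move $2$ to play a rational unit vector that occupies $q$ and puts mass at least $1-\varepsilon$ on $\kappa$. In all his later moves he plays a rational flood. As in the proof of Theorem~\ref{thm:main}, the state is full after move $6$, and the flood in move $8$ makes it full again. All amplitudes lie in $K$, and hence so do all masses. The value of $t$ depends only on ratios of masses, so it lies in $K$ and differs from $\alpha$. Thus $F\neq0$ at the values, an alarm is occupied after the test, and the mass of $\kappa$ ends on $\ell$.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

Adding a transcript leaves a classical game unchanged up to bisimulation, but under completely valid moves it can change the quantum variant completely. A certain win with transcripts can be an almost certain loss without them. Telling the two situations apart is as hard as deciding the first-order theory of the reals, even when the game graph is written out in full. A quantum player can avoid the difficulty with a small reusable register, while a classical player may need one that grows with every move.

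These results concern an exact model. Both players know the state, and a component of tiny mass constrains a move as much as a heavy one does. Our reduction uses both facts, and we claim nothing about noisy play, or about moves that may be invalid on a small part of the state.

Several questions remain open. Our hard games have positions with many parents and many children, and we do not know whether $\QR$-hardness persists when both numbers are bounded. They also rely on forced moves, so our proof does not cover games in which resignation is always available. For games of fixed length, our upper and lower bounds are ten levels of the real hierarchy apart. Finally, we do not know whether either player of tic-tac-toe, with resignation and without transcripts, can still guarantee a draw against a quantum opponent.

\begin{thebibliography}{MMM+25}

\bibitem[AA05]{AA05}
S.~Aaronson and A.~Ambainis.
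Quantum search of spatial regions.
\emph{Theory of Computing}, 1:47--79, 2005.

\bibitem[Ben73]{Ben73}
C.~H. Bennett.
Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem[Ber80]{Ber80}
L.~Berman.
The complexity of logical theories.
\emph{Theoretical Computer Science}, 11:71--77, 1980.

\bibitem[BFT20]{BFT20}
K.~Burke, M.~Ferland and S.-H. Teng.
Quantum combinatorial games: structures and computational complexity.
arXiv:2011.03704, 2020.

\bibitem[BKR86]{BKR86}
M.~Ben-Or, D.~Kozen and J.~Reif.
The complexity of elementary algebra and geometry.
\emph{Journal of Computer and System Sciences}, 32:251--264, 1986.

\bibitem[DM17]{DM17}
P.~Dorbec and M.~Mhalla.
Toward quantum combinatorial games.
arXiv:1701.02193, 2017.

\bibitem[FR74]{FR74}
M.~J. Fischer and M.~O. Rabin.
Super-exponential complexity of Presburger arithmetic.
In \emph{Complexity of Computation}, SIAM--AMS Proceedings~7, pages 27--41, 1974.

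\bibitem[Kar72]{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[LP16]{LP16}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[MMM+25]{MMMSS25}
L.~Meijer, A.~de Mesmay, T.~Miltzow, M.~Schaefer and J.~Stade.
Devil's games and $\QR$: continuous games complete for the first-order theory of the reals.
arXiv:2512.02779, 2025.

\bibitem[Mn\"e88]{Mne88}
N.~E. Mn\"ev.
The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.
In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Mathematics 1346, pages 527--543. Springer, 1988.

\bibitem[Ren92]{Ren92}
J.~Renegar.
On the computational complexity and geometry of the first-order theory of the reals, Parts I--III.
\emph{Journal of Symbolic Computation}, 13:255--352, 1992.

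\bibitem[Sev03]{Sev03}
S.~Severini.
On the digraph of a unitary matrix.
\emph{SIAM Journal on Matrix Analysis and Applications}, 25(1):295--300, 2003.

\bibitem[S\v S24]{SS24}
M.~Schaefer and D.~\v Stefankovi\v c.
Beyond the existential theory of the reals.
\emph{Theory of Computing Systems}, 68:195--226, 2024.

\bibitem[SWS26]{SWS26}
D.~Scholten, B.~Westerbaan and S.~Samardjiska.
Quantum combinatorial games.
arXiv:2607.06550, 2026.

\bibitem[Sze04]{Sze04}
M.~Szegedy.
Quantum speed-up of Markov chain based algorithms.
In \emph{Proceedings of FOCS 2004}, pages 32--41, 2004.

\end{thebibliography}

\appendix
\section{Omitted proofs}\label{app:proofs}

\begin{proof}[of NP-hardness in \emph{\textbf{Theorem~\ref{thm:classical-player}}}]
We reduce from three-dimensional matching, which is NP-complete~\cite{Kar72}. An instance consists of disjoint sets $Y_1,Y_2,Y_3$ of equal size and a set $M\subseteq Y_1\times Y_2\times Y_3$. The question is whether $M$ contains $|Y_1|$ pairwise disjoint triples. We may assume that every element occurs in some triple.

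The game has five moves:
\begin{enumerate}
\item $X$ makes a forced move;
\item $O$ chooses an element $y_1\in Y_1$;
\item $X$ chooses a triple $\tau=(y_1,y_2,y_3)\in M$ with that first coordinate;
\item $O$ moves to $(\tau,y_2)$ or to $(\tau,y_3)$;
\item from $(\tau,y)$, player $X$ moves to $y$ or to a private child of $(\tau,y)$.
\end{enumerate}
The wins are $\W=Y_2\cup Y_3$. The game is playable, since every position outside the last layer has a child with no other parent.

A winning strategy must move from each reachable $(\tau,y)$ to $y$. So it amounts to a choice of one triple for each $y_1$. It is reversible exactly when the chosen triples are pairwise disjoint.
\end{proof}

\begin{proof}[of \emph{\textbf{Lemma~\ref{lem:normal}}}]
Bring the sentence into prenex form. If necessary, add an existential block with a dummy variable at the front or at the end. Push negations to the atoms, so that the quantifier-free part is built with $\wedge$ and $\vee$ from atoms $f=0$ and $f>0$.

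Replace each atom $f>0$ by $fu^2-1=0$, where $u$ is a new variable that is added to the last block. This gives an equivalent sentence, since the formula is monotone in its atoms and each new variable occurs in only one of them. Finally, replace $f=0\wedge g=0$ by $f^2+g^2=0$, and $f=0\vee g=0$ by $fg=0$. Each replacement adds a constant number of gates to the circuit.
\end{proof}

\begin{proof}[of the upper bounds in \emph{\textbf{Corollary~\ref{cor:complexity}}}]
For $1\leq i\leq N$, let the block $Z_i$ consist of the real and imaginary parts of a matrix $U_i\in\C^{G_i\times G_{i-1}}$ and of a vector $\varphi_i\in\C^{G_i}$. Put $\varphi_0=\ket0$. Let $L_i$ be the conjunction of the following conditions:
\begin{itemize}
\item $\bra hU_i\ket g=0$ whenever $h$ is not a child of $g$;
\item for all $g,g'\in G_{i-1}$, if the coordinates $g$ and $g'$ of $\varphi_{i-1}$ are both non-zero, then $\bra gU_i^*U_i\ket{g'}$ is $1$ for $g=g'$ and $0$ otherwise;
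\item $\varphi_i=U_i\varphi_{i-1}$.
\end{itemize}
Thus $L_i$ says that the restriction of $U_i$ to the support of $\varphi_{i-1}$ is a move that leads to $\varphi_i$. Let $E$ say that $\varphi_N$ vanishes outside $\W$. All these formulas are quantifier-free and of polynomial size. Player $X$ guarantees a win in $\G^Q$ if and only if
\[
\exists Z_1\,\forall Z_2\,\exists Z_3\cdots\colon\quad
L_1\wedge\bigl(L_2\Rightarrow\bigl(L_3\wedge(\,\cdots E\,)\bigr)\bigr),
\]
where $L_i$ is followed by $\wedge$ for odd $i$ and by $\Rightarrow$ for even $i$. This is a prenex sentence with $N$ blocks, the first of which is existential.
\end{proof}

\end{document}
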